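# How Far Can a Conditional Path Be Corrected? Limits of Polynomial Correctors for Flow Matching on Rotations

Claude

*Autonomous unpublished manuscript*

## Abstract

Group interpolation can be moved towards the geodesic of a left-invariant metric by closed-form corrections, each of which gains one order in the endpoint amplitude. Two levels are known. We continue the hierarchy to every level on $\mathrm{SO}(3)$ and bound where it works. For a constant anisotropic metric with eigenvalues $I_1\le I_2\le I_3$, the worst-direction radius of convergence lies between $1/(3\max\{1,\Omega\})$ and $2\pi/(1+\Omega)$, where $\Omega^2=(I_3-I_1)(I_3-I_2)/(I_1I_2)$. The upper bound is asymptotically exact as $I_3/I_2\to\infty$. *The radius is strictly smaller than the first conjugate angle about the heaviest axis.* When $I_3\ge I_1+I_2$, the correctors diverge on a set of endpoint pairs of positive Haar probability. The boundary case $I_3=I_1+I_2$ includes the metric of every non-collinear three-atom template, and there no other choice of polynomial restores geometric convergence. At any fixed interior time, every corrector of degree $n$ has worst-case error at least $cn^{-1/3}$ and root-mean-square error at least $cn^{-5/3}$. Both rates are attained near the half turn responsible for them. The obstructions carry over to $\mathrm{SE}(3)$ under the metrics $\mathrm{diag}(J,\beta I)$ and under template metrics.

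## 1 Introduction

Flow matching on a Riemannian manifold commonly trains along minimising geodesics (Chen & Lipman, 2024). For rigid motions these are costly to compute, and models use closed-form paths instead. Anonymous (2026) shows that, under a block metric $\mathrm{diag}(J,\beta I)$, the factorized path is a geodesic exactly when the rotation axis is an eigenvector of $J$. For the other cases that paper multiplies the path by the exponential of a polynomial in the endpoint increment. It derives two levels, with residuals of order three and four, and names the first conjugate point as an upper limit on their range. It does not determine whether further levels converge.

The question matters because the amplitudes in use are large. A Haar source produces every rotation angle up to $\pi$, with median $132.35^\circ$. An order of accuracy says nothing about whether additional levels help at such angles.

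We find that the limit comes from an axis the alignment criterion accepts. On a principal axis every correction vanishes, so the series converges trivially. But the heaviest axis carries a conjugate point, and for nearby axes it produces complex singularities *closer to the origin than the conjugate point itself*. The series can therefore diverge along a ray on which the minimising geodesic is unique and analytic.

| metric | $\Omega$ | radius of convergence $\rho$ |
|---|---|---|
| isotropic | $0$ | $\infty$ |
| anisotropic, $I_3<I_1+I_2$ | $<1$ | $\frac13\le\rho<\frac{2\pi}{1+\Omega}$ |
| planar, $I_3=I_1+I_2$ | $1$ | $\frac13\le\rho<\pi$ |
| $I_3>I_1+I_2$ | $>1$ | $\frac1{3\Omega}\le\rho<\frac{2\pi}{1+\Omega}<\pi$ |

Table 1: The range of the correction hierarchy on $\mathrm{SO}(3)$, in radians and in the worst direction.

We make three contributions, all for constant left-invariant metrics. **(i)** We determine the radius within a factor $6\pi$ for every anisotropic metric, and asymptotically when $I_3/I_2\to\infty$. It is strictly below the first conjugate angle about the heaviest axis (Theorem 2). **(ii)** We prove divergence with positive Haar probability when $I_3\ge I_1+I_2$, and exhibit explicit divergent directions in the planar case (Corollary 3, Proposition 4). **(iii)** In the planar case we bound the $L^p$ error of every polynomial corrector from below, with a matching upper bound near the half turn (Theorem 5).

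## 2 Preliminaries

**Rotations and the metric.** We identify $\mathfrak{so}(3)$ with $(\mathbb R^3,\times)$ and with the imaginary quaternions, and lift paths to the unit sphere $S^3$. Thus $\exp(x)=e^{x/2}$, and the body velocity $\xi$ is defined by $\dot g=g\xi/2$. The metric is $J=\mathrm{diag}(I_1,I_2,I_3)$ with $0<I_1\le I_2\le I_3$. Its geodesics solve

$$\dot\xi=\Lambda(\xi)=(-\alpha_1\xi_2\xi_3,\ \alpha_2\xi_3\xi_1,\ -\alpha_3\xi_1\xi_2),\tag{1}$$

$$\alpha_1=\frac{I_3-I_2}{I_1},\qquad \alpha_2=\frac{I_3-I_1}{I_2},\qquad \alpha_3=\frac{I_2-I_1}{I_3}<1,\qquad \Omega=\sqrt{\alpha_1\alpha_2}.$$

Since $I_1(\alpha_1-1)=I_2(\alpha_2-1)=I_3-I_1-I_2$, either $\alpha_1,\alpha_2\le1$ or $\alpha_1\ge\Omega\ge\alpha_2>1$. We call $J$ *planar* if $I_3=I_1+I_2$, that is, if $\alpha_1=\alpha_2=1$. We write $\theta_c$ for the first conjugate angle along the geodesic $\theta\mapsto\exp(\theta e_3)$.

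**The exact corrector.** Let $g_{\rm riem}(\tau)$, $\tau\in[0,1]$, be the minimising geodesic from the identity to $\exp(u)$, where $|u|<\pi$. It is unique for almost every $u$. With the principal logarithm, set

$$F(\tau,u)=\log\big(\exp(-\tau u)\,g_{\rm riem}(\tau)\big).\tag{2}$$

Near $u=0$ this is analytic, and $F=\sum_{m\ge2}H_m(\tau,u)$ with $H_m$ homogeneous of degree $m$ in $u$. The *level-$\ell$ corrector* is $F_\ell=\sum_{m\le\ell+1}H_m$. By uniqueness of Taylor polynomials, it is the only corrector of that degree, vanishing at $u=0$, with residual $O(|u|^{\ell+2})$. In particular $F_1$ and $F_2$ are the two levels of Anonymous (2026, Prop. 7). Define

$$\|H_m\|=\max_{\tau\in[0,1],\ |u|=1}|H_m(\tau,u)|,\qquad \rho(J)^{-1}=\limsup_m\|H_m\|^{1/m}.$$

The directional radius $\rho(J;\nu)$ is defined in the same way, with $u$ fixed at a unit vector $\nu$.

**Rigid motions and templates.** A non-collinear template of points $c_1,\dots,c_N$ with centroid $\bar c$ induces on $\mathrm{SE}(3)$ the metric

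$$\sum_a|\omega\times c_a+v|^2=\omega^\top J\omega+N|v+\omega\times\bar c|^2,$$

where $J$ is the inertia tensor about $\bar c$. The last term is $N$ times the squared speed of the centroid. This metric, like $\mathrm{diag}(J,\beta I)$, is therefore a product of $(\mathrm{SO}(3),J)$ with a flat factor. The tensor $J$ is planar exactly when the points are coplanar, which three points always are.

Group interpolation and the factorized path have the same rotational part. About either base, the rotational block of the exact corrector is thus $F(\tau,\omega)$. Our divergence results and error lower bounds apply to that block unchanged.

## 3 Method

We first locate the radius of the hierarchy, then describe its failure, and finally allow arbitrary polynomials. The short proofs below point to complete arguments in the appendix.

### 3.1 The range of the hierarchy

Put $X=\log g_{\rm riem}$ and $G(X)=\mathrm{ad}_X/(1-e^{-\mathrm{ad}_X})-1$. Write $\langle\cdot\rangle$ for the mean over $\tau\in[0,1]$.

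**Lemma 1 (Every level).** *The homogeneous parts of $\xi$ and $X$ are determined recursively by*

$$\xi=u-\langle G(X)\xi\rangle+L-\langle L\rangle,\qquad L(\tau)=\int_0^\tau\Lambda(\xi),\qquad X(\tau)=\int_0^\tau\big(\xi+G(X)\xi\big).\tag{3}$$

*Each $H_m$ is a polynomial of degree at most $m$ in $\tau$, and vanishes on the principal axes.*

*Proof.* System (3) restates (1), the kinematic equation $\dot X=\xi+G(X)\xi$, and $X(1)=u$. It expresses the degree-$m$ part of $\xi$ through lower-degree parts, and then gives the degree-$m$ part of $X$. By induction these have degrees at most $m-1$ and $m$ in $\tau$. The Baker–Campbell–Hausdorff series for $F=\log(\exp(-\tau u)\exp X)$ preserves the second bound. On a principal axis $\Lambda(u)=0$, so $F=0$ near the origin. □

**Theorem 2 (Radius of convergence).** *If $I_1<I_3$, then*

$$\boxed{\ \frac{1}{3\max\{1,\Omega\}}\ \le\ \rho(J)\ <\ \theta_c\ \le\ \frac{2\pi}{1+\Omega}\ }\tag{4}$$

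*The strict inequality is stable, in that $\limsup_{J'\to J}\rho(J')<\theta_c(J)$. Moreover $(1+\Omega)\rho(J)\to2\pi$ as $I_3/I_2\to\infty$, uniformly in $I_1$.*

*Proof.* The lower bound and the limit follow from (3) in a weighted norm (Appendix A.1). The bound on $\theta_c$ follows by linearising about $e_3$ (Appendix A.2). For the strict inequality, the derivative of the midpoint velocity with respect to the endpoint is at least of order $1/\delta$ at distance $\delta$ from the conjugate point. Convergence on a real ball would extend that velocity to a complex bidisc, where Cauchy's estimate makes the same derivative $o(1/\delta)$ (Appendix A.3). □

The range is thus governed by $\Omega$ rather than by the condition number. The metric $\mathrm{diag}(1,\kappa,\kappa)$ has $\rho\ge\frac13$ for all $\kappa\geq 1$, whereas $\mathrm{diag}(1,1,\kappa)$ has $\rho\sim2\pi/\kappa$.

### 3.2 When the corrections diverge

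**Corollary 3 (Divergence under a Haar source).** *Suppose $I_3\ge I_1+I_2$, or that $J$ is sufficiently close to a given metric with this property. Then there are $\lambda>1$ and a set of increments $|u|<\pi$ of positive Haar probability on which $\max_\tau|F_\ell(\tau,u)|\ge\lambda^\ell$ for infinitely many $\ell$.*

*Proof.* Theorem 2 gives $\rho<\pi$. So for some $\mu>1$ and infinitely many $m$, a component $P_m$ of $H_m(\tau_m,\cdot)$, at a suitable time $\tau_m$, has $\sup_K|P_m|\ge\mu^{2m}$ on the ball $K=\{|u|\le\pi\}$.

We use the inequality of Brudnyi & Ganzburg (1973). If $P$ is a real polynomial of degree at most $m$ and $E\subset K$ has volume $(1-s^3)|K|>0$, then

$$\sup_K|P|\le T_m\Big(\frac{1+s}{1-s}\Big)\sup_E|P|\le\Big(\frac{1+\sqrt s}{1-\sqrt s}\Big)^m\sup_E|P|,$$

where $T_m$ is the Chebyshev polynomial. Taking $E=\{|P_m|\le\mu^m\}$ bounds the volume of its complement from below, independently of $m$. The points lying in infinitely many of these complements then have positive volume, and hence positive Haar probability. Since $H_m=F_{m-1}-F_{m-2}$, any $\lambda\in(1,\mu)$ works. □

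For planar metrics $\theta_c=\pi$, and we can say where the divergence occurs.

**Proposition 4 (Divergence beside an aligned axis).** *Let $J$ be planar and $\nu_\varphi=(0,\sin\varphi,\cos\varphi)$. For small $\varphi>0$, the minimising geodesic to $\exp(\theta\nu_\varphi)$ is unique and analytic in $\theta\in[0,\pi)$. Nevertheless, as $\varphi\downarrow0$,*

$$\rho(J;\nu_\varphi)\le\pi-\big(C_J-o(1)\big)\varphi^{2/3},\qquad C_J=\frac34\Big(\frac{2\pi I_2}{I_3}\Big)^{1/3}.\tag{5}$$

*Proof.* Near the half turn the endpoint equation reduces to a cubic (Appendix A.4). Its three branch points surround $\pi$ at distance about $2C_J\varphi^{2/3}$. One is real and lies beyond $\pi$. The other two are complex, lie inside the disc of radius $\pi$, and are singularities of the minimising branch (Appendix A.5). □

### 3.3 What any polynomial corrector can achieve

Divergence might be a defect of the Taylor coefficients alone. Any corrector assembled from $u$ by brackets, coadjoint actions and fixed linear maps is a polynomial in $u$, so we now optimise over all polynomials. Fix $\tau\in(0,1)$ and $1\le p\le\infty$. For $K\subset\{|u|<\pi\}$ with Haar measure, put

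$$e_n(K)=\inf_{\deg P\le n}\|F(\tau,\cdot)-P\|_{L^p(K)}.$$

The coefficients of $P:\mathbb R^3\to\mathbb R^3$ may depend arbitrarily on $J$, $\tau$ and $n$.

**Theorem 5 (The optimal rate is algebraic).** *Let $J$ be planar, and let $K_\eta=\{|u|<\pi,\ u_3>\pi-\eta\}$ with $\eta>0$ sufficiently small. There are $c,C>0$, depending on $J,\tau,p,\eta$, such that for all $n\ge1$,*

$$\boxed{\ c\,n^{-\frac13-\frac8{3p}}\ \le\ e_n(K_\eta)\ \le\ C\,n^{-\frac13-\frac8{3p}}\ }\tag{6}$$

*In particular the lower bound holds on the whole ball $\{|u|<\pi\}$.*

*Proof.* The corrector has a cube-root singularity at $\pi e_3$. It varies by $n^{-1/3}$ across a region of dimensions $n^{-1}\times n^{-1}\times n^{-2/3}$. A test function that annihilates polynomials of degree $n$ detects this variation and gives the lower bound. Jackson's inequality gives the upper bound. Appendix A.6 proves both. □

## 4 Related Work

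**Approximating the geodesic.** Sherry & Smets (2025) use exponential curves as conditional paths. Anonymous (2026) is the closest work, and supplies the multiplicative corrector and its first two levels. Its Appendix C.10 remarks that complex singularities could limit such series, without exhibiting one or estimating a radius. Local expansions of the Riemannian logarithm are also used in statistics (Pennec, 2019). Wang & Lim (2026) prove that the Stiefel logarithm has no closed form in general. That result concerns exact formulas, whereas Theorem 5 bounds approximation.

**Conjugate points of rigid bodies.** Bates & Fassò (2007) find the conjugate locus, and Podobryaev & Sachkov (2016) the cut locus, when two eigenvalues agree. The threshold $I_3=2I_1$ appears in the latter paper, as do the axisymmetric cases of our Lemma 6 and of the reflection symmetry in Appendix A.2. Le Brigant et al. (2024) bound conjugate times on compact groups and analyse the Jacobi equation along steady rotations. We treat the computation of $\theta_c$ as a standard step. These works locate real singularities, and Proposition 4 shows that the series can fail on a ray that meets none.

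**Complex singularities and polynomial approximation.** The classical model for our divergence result is the Laplace limit in Kepler's equation. Convergence of the Magnus series (Blanes et al., 2009) is the analogous question for a prescribed velocity, whereas ours is a boundary-value problem. The bidisc in Appendix A.3 is the two-dimensional Lie ball (Siciak, 1974), and the cubic in Appendix A.5 is the usual cusp normal form. The uniform rate for a power singularity in one variable goes back to Bernstein (1938).

## 5 Examples

We ran no experiments. Table 2 evaluates (4) on three constant metrics used by Anonymous (2026).

| metric | eigenvalues | $\Omega$ | $\rho$ is less than |
|---|---|---|---|
| FrameFlow template, about its centroid | $0.475,\ 3.033,\ 3.509$ | $1$ | $180^\circ$ |
| anisotropic test metric | $1,\ 2,\ 4$ | $1.732$ | $131.8^\circ$ |
| alignment grid at ratio 10 | $1,\ \sqrt{10},\ 10$ | $4.411$ | $66.6^\circ$ |

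Table 2: Upper bounds on the worst-direction radius. Decimal entries are rounded.

The last two radii are below the Haar median. The first metric is exactly planar, so Theorem 5 applies, and Proposition 4 holds with $C_J\approx1.32$. This row concerns the template term alone, since FrameFlow's full loss contains other terms. None of these bounds conflicts with the improvements that paper measures at its first two levels.

## 6 Conclusion

The correction hierarchy continues to every order, but under every anisotropic metric on $\mathrm{SO}(3)$ its radius is finite and of size $1/(1+\Omega)$. Under a planar template it diverges before the half turn, and uniform accuracy $\varepsilon$ requires degree at least of order $\varepsilon^{-3}$ from any polynomial corrector.

We have not found the exact radius for a fixed anisotropic metric, and the upper bound in Theorem 5 is local. Non-polynomial correctors and the effect on trained models are outside these results.

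## A Derivations and proofs

### A.1 Theorem 2: the lower bounds

**A weighted norm.** Let $D=I$ if $\Omega\le1$, and $D=\mathrm{diag}(\alpha_2,\Omega,\Omega)$ otherwise. On $\mathbb C^3$ put $\|x\|=|Dx|$, so that $|x|\le\|x\|\le\max\{1,\Omega\}|x|$. When $\Omega>1$, writing $\hat x=Dx$ gives

$$D\Lambda(x)=\Big(-\hat x_2\hat x_3,\ \hat x_3\hat x_1,\ -\frac{\alpha_3}{\alpha_2}\hat x_1\hat x_2\Big),\qquad D(x\times y)=\mathrm{diag}\Big(\frac1{\alpha_1},\frac1{\alpha_2},\frac1{\alpha_2}\Big)(\hat x\times\hat y).\tag{7}$$

In both cases $\|\Lambda(x)\|\le\|x\|^2/\sqrt3$ and $\|x\times y\|\le\|x\|\|y\|$. For $\|X\|\le s\le1$, the Bernoulli series then gives

$$\|G(X)\|\le \frac s2+1-\frac s2\cot\frac s2\le\frac s2+\frac{s^2}{11}.$$

The last expression has mean less than $0.29$ on every interval $[0,\tau]\subset[0,1]$.

**An invariant set.** Let $\|u\|<\frac13$, and iterate the right-hand sides of (3) from $(\xi,X)=(0,0)$. The bounds $\|\xi\|\le\frac34$ and $\|X(\tau)\|\le\tau$ are preserved. Indeed $\|L-\langle L\rangle\|\le\frac12\sup\|\Lambda(\xi)\|$, and

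$$\tfrac13+0.29\cdot\tfrac34+\tfrac1{2\sqrt3}\big(\tfrac34\big)^2<\tfrac34,\qquad 1.29\cdot\tfrac34<1.$$

The iterates are holomorphic in $u$ and uniformly bounded, and each Taylor coefficient stabilises after finitely many steps. They therefore converge to the solution of (3), uniformly in $\tau$ and locally uniformly in $u$.

The Baker–Campbell–Hausdorff series of two matrices converges when their operator norms sum to less than $\pi$ (Blanes et al., 2009). This holds for $-\tau u/2$ and $X/2$ in the $2\times2$ representation. Hence $F$ is holomorphic on $\|u\|<\frac13$ and locally bounded there, uniformly in $\tau$. Cauchy's estimates give the first inequality of (4).

**The limit.** If $I_3/I_2\to\infty$, then $\alpha_1\ge\alpha_2\ge I_3/I_2-1\to\infty$. The equations for $(\hat\xi,\hat X)$ depend holomorphically on the three parameters $(1/\alpha_1,1/\alpha_2,\alpha_3/\alpha_2)$ of (7), which all tend to zero.

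At parameter zero, $\hat\xi_3$ is a constant $w$, the pair $(\hat\xi_1,\hat\xi_2)$ rotates at rate $w$, and $\hat X=\int\hat\xi$. The map from $\hat\xi(\frac12)$ to $\hat X(1)$ is then

$$(Y_1,Y_2,w)\mapsto\big(S(w)Y_1,\ S(w)Y_2,\ w\big),\qquad S(w)=\frac{\sin(w/2)}{w/2},$$

which is biholomorphic on $\mathbb C^2\times\{|w|<2\pi\}$.

Fix $R<2\pi$. By the implicit function theorem and compactness, for small parameters the inverse persists as a uniformly bounded holomorphic map on $|\hat u|\le R$ that fixes the origin. There $u$ and $X$ are $O(1/\alpha_2)$, so $F$ is holomorphic and bounded. Thus $\rho\ge R/\Omega$ once $I_3/I_2$ is large. With the upper bound in (4), this proves the limit.

### A.2 The endpoint map

Put $t=\tau-\frac12$. For $b\in\mathbb R^3$, let $g(t)$ be a geodesic with body velocity $b$ at $t=0$, and define the real-analytic map

$$q(b)=g(-\tfrac12)^{-1}g(\tfrac12)\in S^3.$$

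It differs from the Riemannian exponential by the flow of (1), which is a diffeomorphism. Its critical points therefore correspond to conjugate points.

**Reflections.** Let $\sigma$ change the sign of one coordinate. Since $\Lambda(\sigma x)=-\sigma\Lambda(x)$, the solution of (1) through $\sigma b$ is $\sigma\xi(-t)$. On quaternions $\sigma$ reverses the order of products. Hence $q(\sigma b)=\sigma q(b)$, and $\log q$ maps each coordinate plane into itself wherever it is defined.

**A rotating frame.** Treat $\mathbb R+\mathbb R\mathbf k$ as a copy of the complex numbers, and put

$$\zeta=\xi_1+\mathbf k\xi_2,\qquad\Theta(t)=\int_0^t\xi_3,\qquad f=\tfrac12\zeta e^{\mathbf k\Theta}.$$

Since $\xi=\zeta\mathbf i+\xi_3\mathbf k$, differentiation verifies

$$g(-\tfrac12)^{-1}g(t)=e^{-\mathbf k\Theta(-1/2)/2}\,(A+B\mathbf i)\,e^{\mathbf k\Theta(t)/2},\qquad \dot A=-B\bar f,\quad\dot B=Af,\tag{8}$$

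with $A=1$ and $B=0$ at $t=-\frac12$.

**The conjugate angle.** Take $b=(Y_1,Y_2,w)$. To first order in $Y$ we have $\Theta=wt$ and

$$\xi_1=Y_1\cos\Omega wt-\alpha_1Y_2\frac{\sin\Omega wt}\Omega,\qquad \xi_2=Y_2\cos\Omega wt+\alpha_2Y_1\frac{\sin\Omega wt}\Omega,$$

where the quotient means $wt$ if $\Omega=0$. Then (8) gives

$$q=e^{\mathbf kw/2}+\tfrac12(\Delta_1Y_1\mathbf i+\Delta_2Y_2\mathbf j)+O(|Y|^2),$$

$$\Delta_1(w)=\int_{-1/2}^{1/2}\Big(\cos wt\,\cos\Omega wt-\alpha_2\sin wt\,\frac{\sin\Omega wt}{\Omega}\Big)dt.$$

The function $\Delta_2$ is the same integral with $\alpha_1$ in place of $\alpha_2$. So $\theta_c$ is the first positive zero of $\Delta_1\Delta_2$, which equals one at $w=0$.

If $\Omega>0$ and $w=2\pi/(1+\Omega)$, then $S((1+\Omega)w)=0$. The product-to-sum formulas give

$$\Delta_1\Delta_2=\tfrac14\Big(1-\frac{\alpha_2}\Omega\Big)\Big(1-\frac{\alpha_1}\Omega\Big)S\big((1-\Omega)w\big)^2\le0,$$

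because $\Omega$ is the geometric mean of $\alpha_1$ and $\alpha_2$. If $\Omega=0$ and $I_1<I_3$, then $\Delta_1(2\pi)=-\alpha_2<0$. In every anisotropic case, therefore, $\theta_c\le2\pi/(1+\Omega)$ and $\theta_c<2\pi$. For planar $J$ we have $\Delta_1=\Delta_2=(\sin w)/w$, so $\theta_c=\pi$.

### A.3 Theorem 2: the strict inequality

Suppose $\Delta_1(\theta_c)=0$. The case $\Delta_2(\theta_c)=0$ is identical in the plane of $e_2$ and $e_3$. Since $\rho$ depends only on the eigenvalues, it suffices to consider diagonal $J'$ near $J$.

**Step 1: a scalar equation.** Because $\theta_c<2\pi$, the quaternion logarithm is analytic near $\exp(\theta_ce_3)$. By the reflection symmetry, $\log q(Y,0,w)=(u_1,0,u_3)$, and $u_3=w$ when $Y=0$. Eliminating $w$ gives

$$u_1=h(Y,u_3;J'),$$

with $h$ holomorphic near $(0,\theta_c;J)$. It satisfies $h(0,\cdot\,;\cdot)=0$ and $\partial_Yh(0,\theta_c;J)=0$.

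**Step 2: the zero has finite order.** Suppose $h(\cdot,\theta_c;J)\equiv0$. Then $q$ is constant along a curve $Y\mapsto(Y,0,w(Y))$ through $\theta_ce_3$. A smooth family of geodesics with common endpoints has constant action, by the first variation formula. The curve is therefore an arc of the ellipse $\{b_2=0,\ b^\top Jb=I_3\theta_c^2\}$. By analyticity $q$ is constant on the whole ellipse. This is impossible, since $q(\pm\theta_ce_3)=e^{\pm\mathbf k\theta_c/2}$ are distinct.

By Weierstrass preparation, $h-u_1$ is locally a unit times a monic polynomial $W(Y;u_1,u_3,J')$. Its roots all tend to zero as $(u_1,u_3,J')\to(0,\theta_c,J)$. Given $\varepsilon>0$, choose a small $\delta>0$ such that every root has $|Y|\le\varepsilon$ whenever

$$|u_1|<3\delta,\qquad|u_3-\theta_c|<3\delta,\qquad|J'-J|\le\delta.\tag{9}$$

**Step 3: extension to a bidisc.** Suppose such a $J'$ has $\rho(J')>\theta_c-\delta$. In the variables $z_\pm=u_3\pm iu_1$, write

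$$H_m\big(\tau,(u_1,0,u_3)\big)=\sum_{j=0}^m h_{m,j}(\tau)\,z_+^jz_-^{m-j}.$$

The $h_{m,j}$ are Fourier coefficients on the real unit circle, so $|h_{m,j}|\le\|H_m\|$. Hence $|H_m|\le(m+1)\|H_m\|\max|z_\pm|^m$. By Lemma 1 and Markov's inequality, $\partial_\tau H_m$ obeys the same bound with an extra factor $2m^2$.

The series for $F$ and $\partial_\tau F$ thus converge on the bidisc $|z_\pm|<\theta_c-\delta$. Their sums define a holomorphic midpoint velocity

$$b(u)=\big[\mathrm{Ad}_{\exp(-F)}u+\mathrm{dexp}_{-F}(\partial_\tau F)\big]_{\tau=1/2}.\tag{10}$$

Near the origin $b$ inverts $\log q$. By analytic continuation, $b_2=0$, $b(\theta e_3)=\theta e_3$, and $q(b(u))=\exp u$ at real points of the bidisc.

**Step 4: the contradiction.** Let $U$ be the part of the bidisc satisfying (9). It is convex and contains the disc $\{u_3=\theta_c-2\delta,\ |u_1|<\delta\}$. At real points near the centre of this disc,

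$$h(b_1(u),u_3;J')=u_1.\tag{11}$$

So $W(b_1(u);u_1,u_3,J')=0$ at those points, and by the identity theorem throughout $U$. It follows that $|b_1|\le\varepsilon$ on $U$.

Cauchy's estimate gives $|\partial b_1/\partial u_1|\le\varepsilon/\delta$ at the centre of the disc. At the same point $b_1=0$ and $|\partial_Yh|\le C\delta$, with $C$ independent of $\varepsilon$ and $\delta$. Differentiating (11) yields $1\le C\varepsilon$, which is false for small $\varepsilon$. Therefore $\rho(J')\le\theta_c-\delta$ for all $|J'-J|\le\delta$, including $J'=J$. □

### A.4 Planar metrics near the half turn

From now on $J$ is planar. Put $\gamma=\alpha_3\in[0,1)$ and $\Gamma=\mathrm{diag}(1-\gamma,1+\gamma)$.

**Lemma 6 (The minimising branch).** *(a) For $|u|<\pi$, every minimiser in $\mathrm{SO}(3)$ lifts to a minimiser in $S^3$ from $1$ to $\exp u$. (b) For $0\le\theta\le\pi$, the only minimiser in $S^3$ from $1$ to $\exp(\theta e_3)$ is $\exp(\tau\theta e_3)$.*

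*Proof.* (a) Put $q=\exp u$, which has positive real part. A minimiser $g$ from $1$ to $-q$ passes through an imaginary quaternion $p$. Left invariance gives $\mathrm{dist}(1,p)=\mathrm{dist}(1,p^{-1})=\mathrm{dist}(1,-p)$. Follow a minimiser from $1$ to $-p$ and then the tail of $-g$. This path reaches $q$ and has the same length as $g$. If it were minimising, it would be a geodesic sharing its final arc with $-g$, and would therefore start at $-1$. Hence $\mathrm{dist}(1,q)<\mathrm{dist}(1,-q)$.

(b) For the corresponding rotation matrix $R(\tau)$, planarity gives

$$\xi^\top J\xi=I_2|\dot Re_1|^2+I_1|\dot Re_2|^2.$$

Each of $Re_1$ and $Re_2$ joins two points at spherical distance $\theta$. So $\int\xi^\top J\xi\ge I_3\theta^2$, with equality only if both follow shortest arcs at constant speed. For $\theta<\pi$ this determines $R$.

For $\theta=\pi$, write $Re_1=e_1\cos\pi\tau+a\sin\pi\tau$ and $Re_2=e_2\cos\pi\tau+a'\sin\pi\tau$, with unit vectors $a\perp e_1$ and $a'\perp e_2$. Orthogonality forces $a'_1=-a_2$ and $a_3a'_3=0$. The first equation gives $|a_3|=|a'_3|$, so both vanish. Only the two half turns about $\pm e_3$ remain, and their lifts end at different points. □

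For $\theta<\pi$ this minimiser is also non-conjugate. It therefore continues uniquely and analytically to nearby endpoints. At $\theta=\pi$, compactness shows that as $u\to\pi e_3$, the midpoint velocity of every minimiser in $S^3$ tends to $\pi e_3$.

Write $b=(Y,w)$ and $u=\log q(b)=(x,\pi-\delta)$, with $Y,x\in\mathbb R^2$. Then $(Y,\delta)$ are analytic coordinates for $b$ near $\pi e_3$. Give $Y$ weight one and $\delta$ weight two. Let $O_j$ denote an analytic function whose Taylor monomials all have weight at least $j$.

**Lemma 7 (Normal form).** *Along these geodesics,*

$$x=\frac\delta2\,Y+\frac{|Y|^2}{16\pi}\,\Gamma Y+O_5,\qquad F(\tau)=-\frac{\sin\pi\tau}{\pi}\,e_3\times(Y,0)+O_2.\tag{12}$$

*Proof.* Identify $Y$ with $Y_1+\mathbf kY_2$, and likewise $x$. Let $\pi+s=\Theta(\frac12)-\Theta(-\frac12)$, and use $s$ as the coordinate of weight two for now. Equation (1) reads $\dot\zeta=\mathbf k\xi_3\zeta$ and $\dot\xi_3=-\frac\gamma2\operatorname{Im}\zeta^2$. Thus

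$$\zeta=Ye^{\mathbf k\Theta},\qquad f=\tfrac12Ye^{2\mathbf k\Theta},\qquad \Theta=(\pi+s)t+\frac\gamma{8\pi^2}\operatorname{Im}\big(Y^2(e^{2\pi\mathbf kt}-1)\big)+O_4.$$

The functions $\Theta$ and $A$ are even in $Y$, and $B$ is odd. Integrating,

$$\int_{-1/2}^{1/2}f=-\frac Y2\Big(\frac s\pi+\frac{\gamma\bar Y^2}{8\pi^2}\Big)+O_5.$$

Successive integrations of (8) give

$$B(t)=\frac{Y(e^{2\pi\mathbf kt}+1)}{4\pi\mathbf k}+O_3,\qquad A(t)=1+\frac{\mathbf k|Y|^2}{8\pi}\Big(t+\frac12-\frac{e^{-2\pi\mathbf kt}+1}{2\pi\mathbf k}\Big)+O_4.$$

Since $\int_{-1/2}^{1/2}te^{2\pi\mathbf kt}dt=-1/(2\pi\mathbf k)$, we have $\int(A-1)f=-Y|Y|^2/(16\pi^2)+O_5$. Therefore

$$A(\tfrac12)=1+\frac{\mathbf k|Y|^2}{8\pi}+O_4,\qquad B(\tfrac12)=-\frac{sY}{2\pi}-\frac{|Y|^2(Y+\gamma\bar Y)}{16\pi^2}+O_5.$$

By (8), $q=A(\frac12)e^{\mathbf k(\pi+s)/2}+B(\frac12)(1+O_2)\mathbf i$. Taking the logarithm gives

$$\delta=-s-\frac{|Y|^2}{4\pi}+O_4,\qquad x=\pi B(\tfrac12)+O_5.$$

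Eliminating $s$ yields $x=\frac\delta2Y+|Y|^2(Y-\gamma\bar Y)/(16\pi)+O_5$, which is the first formula. For the second, (8) gives

$$\exp F=1+e^{-\pi\mathbf kt}B(t)\,\mathbf i+O_2=1-\frac{\cos\pi t}{2\pi}\,\mathbf kY\mathbf i+O_2,$$

and $\cos\pi t=\sin\pi\tau$. □

Let $Q=\{|x_1|,|x_2|\le\eta_0,\ 0\le\delta\le\eta_0\}$ with $\eta_0$ small, and put $r=|x|^{1/3}+\delta^{1/2}$. On $Q$ we define $F$ by the minimiser in $S^3$. By Lemma 6(a) this agrees with (2) where $|u|<\pi$.

**Lemma 8 (Inverting the normal form).** *On $Q$ the minimiser is unique, and it is analytic where $r>0$. Derivatives in $u$ of order $0\le j\le4$ satisfy*

$$|\partial^jF|\le Cr^{1-3j}.\tag{13}$$

*As $\lambda\downarrow0$, $\lambda^{-1}Y(\lambda^3x,\lambda^2\delta)$ converges, locally uniformly on $\{\delta\ge0\}$, to the unique real solution $Y^0(x,\delta)$ of $x=\frac\delta2Y+|Y|^2\Gamma Y/(16\pi)$. This solution is continuous.*

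*Proof.* By (12),

$$\Gamma^{-1}\partial_Yx=\frac\delta2\Gamma^{-1}+\frac{|Y|^2I+2YY^\top}{16\pi}+O_4.$$

For small $Y$ and small $\delta\ge0$, the symmetric part of this matrix is at least $c(\delta+|Y|^2)I$. So $Y\mapsto\Gamma^{-1}x$ is strictly monotone on a small disc, hence injective, and it is nonsingular unless $Y=0$ and $\delta=0$. Every minimiser with endpoint in $Q$ has $Y$ in that disc. This proves uniqueness and analyticity.

Equation (12) also gives $|x|\asymp|Y|(\delta+|Y|^2)$, and hence $r^2\asymp\delta+|Y|^2$. Rescale $(Y,\delta,x,F)$ by $(\lambda,\lambda^2,\lambda^3,\lambda)$. The rescaled functions in (12) converge to their leading terms, with all derivatives, on compact sets. The rescaled solutions are locally bounded, and the limiting equation has a unique solution by the same monotonicity. This gives the stated convergence and continuity.

Finally, at a given point take $\lambda=r$. The rescaled $Y$-Jacobian there has a uniformly bounded inverse, so implicit differentiation bounds all rescaled derivatives of order at most four. Undoing the scaling multiplies $F$ by $r$, and costs $r^{-3}$ for each derivative in $x$ and $r^{-2}$ for each derivative in $\delta$. This proves (13). □

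### A.5 Proposition 4, in full

For small $\varphi$, the segment $\{\theta\nu_\varphi:0\le\theta<\pi\}$ lies in the union of $Q$ and a small neighbourhood of $\{\theta e_3:0\le\theta\le\pi-\eta_0/2\}$. Uniqueness and analyticity follow from Lemmas 6 and 8.

Suppose (5) fails. Then for some $c'\in(0,C_J)$ and a sequence $\varphi\to0$, we have $\rho(J;\nu_\varphi)>\pi-c'\varphi^{2/3}$. As in (10), $b(z\nu_\varphi)$ is holomorphic on the disc $|z|<\pi-c'\varphi^{2/3}$. Its first coordinate vanishes by symmetry. For real $z\ge0$ it is the midpoint velocity of the minimiser, by analyticity. For real $z$ near $\pi$, its second coordinate therefore satisfies

$$\tfrac12Y_2(\delta+\kappa Y_2^2)+O_5=z\sin\varphi,\qquad\delta=\pi-z\cos\varphi,\qquad\kappa=\frac{1+\gamma}{8\pi}=\frac{I_2}{4\pi I_3}.\tag{14}$$

Weierstrass preparation at $(Y_2,z,\varphi)=(0,\pi,0)$ replaces (14) by a monic cubic in $Y_2$. By the identity theorem, $Y_2(z)$ is a root of this cubic throughout the intersection of the disc with a fixed small disc about $\pi$.

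Put $z=\pi-\varphi^{2/3}d$ and $Y_2=\varphi^{1/3}y$. The rescaled domains eventually contain every compact subset of $\{\operatorname{Re}d>c'\}$. Equation (14), multiplied by $2/\varphi$, converges locally uniformly to

$$y(d+\kappa y^2)=2\pi.\tag{15}$$

By Hurwitz's theorem the three rescaled roots tend to those of (15), so the functions $y(d)$ are locally bounded. Montel's theorem provides a holomorphic solution of (15) on $\{\operatorname{Re}d>c'\}$ that is real on the real axis.

For $d>0$ the real root of (15) is unique and behaves as $2\pi/d$ at infinity. The discriminant vanishes only at $d^3=-27\kappa\pi^2$. So this root continues holomorphically to $|d|>d_*$, where $d_*=3(\kappa\pi^2)^{1/3}=2C_J$. On the ray $d=te^{i\pi/3}$, $t>d_*$, it equals $e^{-i\pi/3}v$, where $v$ is the smaller positive solution of

$$v(t-\kappa v^2)=2\pi.$$

The two positive solutions merge at $t=d_*$, where $dv/dt$ is unbounded. But $d_*e^{i\pi/3}$ has real part $C_J>c'$, so it lies in the half-plane of holomorphy. This is a contradiction. □

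### A.6 Theorem 5, in full

Choose $\eta$ so that $K_\eta\subset Q$. The Haar density is bounded above and below on $\{|u|<\pi\}$, so we may use Lebesgue measure. Since $e_n$ is bounded and non-increasing, it suffices to treat large $n$.

**The lower bound.** For a small $s_0>0$, parametrise part of $K_\eta$ by

$$u(s;x_2,d)=(s,\ x_2,\ \pi-s^2-x_2^2-d),\qquad |s|,|x_2|\le s_0,\quad0<d\le s_0^2.$$

The Jacobian has modulus one. Let $\phi$ be the second component of $F(\tau,\cdot)$, and let $P$ be any scalar polynomial of degree at most $n$. On each slice with $(x_2,d)$ fixed, $P$ is a polynomial of degree at most $2n$ in $s$.

The real cube root $t^{1/3}$ is not smooth, so its distributional Fourier transform does not have compact support. Hence there is a real Schwartz function $\chi$ with

$$\int\chi(t)e^{i\omega t}dt=0\quad(|\omega|\le3),\qquad\int\chi(t)\,t^{1/3}dt\ne0.$$

On each slice define

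$$\psi(t)=\cos t\cdot(\phi-P)\big(u(s_0\sin t;x_2,d)\big),\qquad \mathcal L_n=\int_{\mathbb R}\chi(t)\,\psi(t/n)\,dt.$$

The contribution of $P$ to $\psi$ is a trigonometric polynomial of degree at most $2n+1\le3n$. It is annihilated by $\chi$, so $\mathcal L_n$ does not depend on $P$.

Put $x_2=a/n$ and $d=a'n^{-2/3}$, with $|a|\le1$ and $0<a'\le1$. Apply (12) and Lemma 8 with $\lambda=n^{-1/3}$. Uniformly in $(a,a')$,

$$n^{1/3}\mathcal L_n\longrightarrow-\frac{\sin\pi\tau}\pi\int\chi(t)\,Y^0_1\big((s_0t,a),a'\big)\,dt.$$

The passage to the limit is justified by (13), which for $P=0$ dominates the integrand by $C|\chi(t)|(1+|t|^{1/3})$.

The limit is continuous in $(a,a')$. At $(0,0)$ it is a non-zero multiple of $\int\chi(t)\,t^{1/3}dt$. So there is $a_0>0$ such that $|\mathcal L_n|\ge cn^{-1/3}$ for all large $n$, whenever $|a|,a'\le a_0$.

The $2\pi$-periodisation of $n\chi(nt)$ has $L^{p'}$ norm at most $Cn^{1/p}$, where $1/p+1/p'=1$. The factor $\cos t$ ensures that $\|\psi\|_{L^p(0,2\pi)}\le C\|\phi-P\|_{L^p(ds)}$. By Hölder's inequality, each of these slices satisfies

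$$\|\phi-P\|_{L^p(ds)}\ge c\,n^{-\frac13-\frac1p}.$$

Their parameters $(x_2,d)$ fill a rectangle of area $2a_0^2n^{-5/3}$. Integrating over it, or taking the essential supremum if $p=\infty$, gives the lower bound in (6).

**The upper bound.** We use Jackson's inequality on a box (Ditzian & Totik, 1987, Ch. 12). For continuous $F$ on $Q$ and large $n$, some polynomial of degree at most $n$ approximates $F$ in $L^p(Q)$ to within

$$C\Big(\sup_{|h|\le1/n}\|\Delta_h^4F\|_p+n^{-4}\|F\|_p\Big).$$

Here $\Delta_h^4$ is the fourth difference with step $h$, taken where all five points lie in $Q$.

The set $\{r\le\lambda\}$ has volume $O(\lambda^8)$, and $r$ changes by $O(|h|^{1/3})$ along the difference. Fix a large constant $C_0$. By (13):

- where $r\le C_0|h|^{1/3}$, we have $|\Delta_h^4F|\le C|h|^{1/3}$;
- elsewhere $r$ stays comparable to its initial value along the difference, so $|\Delta_h^4F|\le C|h|^4r^{-11}$.

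For $p=\infty$ both bounds are $O(|h|^{1/3})$. For finite $p$, summing over dyadic ranges of $r$ and using $11p>8$ gives

$$\|\Delta_h^4F\|_p^p\le C|h|^{(p+8)/3}+C|h|^{4p}\sum_{j\ge0}\big(2^j|h|^{1/3}\big)^{8-11p}\le C|h|^{(p+8)/3}.$$

Since $\frac13+\frac8{3p}\le3<4$, Jackson's inequality gives the upper bound in (6). □
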